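\documentclass[conference,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Intermittent Status Updating Without a Clock:\\ A Sharp Factor of Three for a Single Program\\ on Any Exogenous Energy Trace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much a clock is worth to a batteryless node that spends each recharge at once on one operation and must choose between advancing its current update and starting a new one. The node runs a single known program. It may have many stages, branches and random outcomes, but no memory from one update attempt to the next. The on and off times are arbitrary and do not depend on the node's choices. We prove that restarting after a fixed number of recharges, with a random initial phase, keeps the expected average age of information (AoI) within a factor $3$ of that of a node that knows all on and off times in advance. The constant is sharp: for a deterministic chain of $n$ operations, the best factor without a clock is $3-2/n$. Under a nondecreasing age penalty, a finite factor holds for all programs exactly when the penalty is doubling. When up to $N$ programs share the recharges and their weight-to-length ratios differ by at most a factor $\kappa\geq16$, the worst-case factor is $\Theta(\min\{N,\log\kappa/\log\log\kappa\})$. Finally, we consider Ozel's two-stage model, with Poisson energy and independent operation times of finite variance. There, a policy that only counts samples is within the golden ratio of every causal policy, and this constant is also sharp.
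\end{abstract}

\section{Introduction}

This paper is about the decision at the center of the intermittent status updating model of Ozel \cite{ozel}. A batteryless node wakes up holding a partly processed update, and it can either continue or sense again. The rules proposed in \cite{ozel} discard an update that has grown old, as do intermittent computing systems with data expiration \cite{mayfly,tics}. Such rules need the length of an outage, which an unpowered node cannot easily measure. A line of hardware research exists to supply this measurement \cite{chrt,flint}. We ask how much freshness can be gained from it, over all programs and all behaviors of the energy source.

AoI \cite{kaul} has been optimized through waiting \cite{sun}, battery management \cite{arafa} and preemption \cite{li}, in each case under a specified stochastic model. For intermittent nodes, \cite{ozel} proves that a threshold rule minimizes average peak AoI and proposes rules for average AoI without a guarantee. Retransmissions are added in \cite{rafiee}, and checkpointing is analyzed in \cite{broadhead}. The closest guarantee that we know is due to Banerjee and Ulukus \cite{banerjee}. For rateless coding with a unit battery and Bernoulli energy arrivals, they show that never discarding a partly received update is within $3/2$ of the best causal policy. That result concerns one family of programs and one family of arrival laws. Competitive ratios for AoI are studied for adversarial channels in \cite{sinha} and for arbitrary update arrivals in \cite{saurav}.

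Our approach draws on three ideas from outside this literature. Comparing one fixed schedule with a clairvoyant one on a machine of unknown speed is the viewpoint of universal sequencing \cite{epstein}, where the objective is the weighted completion time of a fixed set of jobs. Choosing a cutoff by its success probability per unit of work goes back to Luby, Sinclair and Zuckerman \cite{luby}. The constant $3$ is related to the 123 theorem of Alon and Yuster \cite{alon}, which gives $\Pr(|X-Y|\leq2)\leq3\Pr(|X-Y|\leq1)$ for i.i.d.\ real $X,Y$. We write the area under the AoI curve as a count of pairs of instants, and we prove an inequality of this type for every success profile that a program can have.

In our main model, energy cannot be stored, the on and off times are exogenous, and the program has no memory across update attempts. We prove that a periodic policy with no clock, no delivery acknowledgments and no knowledge of the energy source is within a factor $3$ of the clairvoyant optimum on every trace (Theorem \ref{thm:main}). No smaller constant holds for all programs (Theorem \ref{thm:chain}). We then locate two settings in which a clock has unbounded value: penalties that are not doubling, such as deadlines (Theorem \ref{thm:penalty}), and many programs with widely different priorities (Theorem \ref{thm:multi}). In the model of \cite{ozel} the duration of an operation depends on its type, so it needs a separate argument. There we show that no causal rule improves on sample counting by more than $(1+\sqrt5)/2$ (Theorem \ref{thm:golden}).

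\section{System Model}
\label{sec:model}

The $i$th recharge powers one operation, which occupies the time interval $[\alpha_i,\beta_i]$. Here $0\leq\alpha_1\leq\beta_1\leq\alpha_2\leq\cdots$ and $\alpha_i\to\infty$. We call this sequence the \textit{trace}. It is arbitrary, and it is \textit{exogenous}, meaning that it is fixed independently of the node's choices and their outcomes. Intervals of length zero are allowed and idealize fast operations or fast recharging.

A \textit{program} has a finite set of operations, including sensing and idling. Idling has no effect. Sensing with the $i$th recharge erases the stored update and opens a new \textit{attempt} with time stamp $\alpha_i$. Each operation returns an observation from a finite set and may, at its end, deliver the update of the current attempt. Given the entire past, the law of this outcome depends only on the chosen operation and on the operations and outcomes of the current attempt. This covers task chains, data-dependent computation, retransmissions over independent erasures, rateless codes, and choices among coding rates.

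Let $p(m)$ be the largest probability with which some attempt can be opened and delivered within $m$ operations. We have $p(0)=0$, and we assume that $p(m)>0$ for some $m$. A finite dynamic program gives $p(m)$ and a strategy that attains it. This strategy needs no delivery acknowledgments, since it may act as though nothing has been delivered yet.

A \textbf{clockless policy} chooses each operation from its past operations, its observations and private randomness. It can count recharges, but it learns nothing about the trace. A \textbf{clairvoyant policy} also knows the whole trace in advance and is told of each delivery. Neither knows future outcomes, and neither can postpone an operation.

The AoI is $\Delta(t)=t-u(t)$, where $u(t)$ is the latest time stamp delivered by time $t$, or $0$ if there is none. For a horizon $H$ and a nondecreasing penalty $f:[0,\infty)\to[0,\infty)$, the cost of a policy is
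\begin{align}
J=\E\int_0^H f(\Delta(t))\,dt .
\end{align}
Let $J^*$ be the infimum of $J$ over clairvoyant policies. A policy is \textit{$c$-competitive} if $J\leq cJ^*$ for every trace and every $H$. Such a bound passes to random exogenous traces and to long-run averages.

We call $f$ \textit{regular} if $f(\Delta)=\int_0^\Delta w$ with $w$ nonnegative, nonincreasing and convex on $(0,\infty)$. AoI itself is the case $w=1$. Other examples are $\sqrt\Delta$, $\log(1+\Delta)$, and the Gauss--Markov estimation error $1-e^{-\Delta}$. For regular $f$ we have $f(\Delta(t))=\int_{u(t)}^t w(t-s)\,ds$, and hence
\begin{align}\label{pairs}
J=\iint_{0<s<t<H} w(t-s)\Pr(u(t)<s)\,ds\,dt .
\end{align}
We disregard the null set on which $s$ or $t$ is an endpoint of an operation. Let $m(s,t)$ be the number of operations lying inside $(s,t)$. Then $u(t)<s$ holds exactly when no attempt is opened and delivered within these operations. Define the energy coordinate $x(t)$ as the number of completed operations, plus $\frac12$ if one is in progress. Then
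\begin{align}\label{sandwich}
m(s,t)\leq x(t)-x(s)\leq m(s,t)+1 .
\end{align}

\section{Average AoI Without a Clock}

In this section we construct the policy and prove its guarantee. The \textit{periodic policy} with period $n$ first idles for $\theta$ recharges, where $\theta$ is uniform on $\{0,\dots,n-1\}$. It divides the remaining recharges into frames of $n$, and in each frame it runs afresh the strategy that attains $p(n)$. Let $K_n$ be the nonincreasing piecewise linear function on $[0,\infty)$ with nodes
\[
K_n(0)=K_n(n)=1,\quad K_n(jn)=(1-p(n))^{j-1},\ j\geq2 .
\]

\begin{Lemma}\label{lem:window}
Let $m=m(s,t)$. Every clairvoyant policy has $\Pr(u(t)<s)\geq1-p(m)$. The periodic policy has $\Pr(u(t)<s)\leq K_n(m+1)$.
\end{Lemma}
\begin{Proof}
Condition on the history before the $m$ operations. Work on an attempt opened earlier supplies only randomness that has no effect on the law of new attempts. The policy thus acts as a randomized strategy in the definition of $p(m)$, which gives the first claim.

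The second claim is trivial for $m<n$. Otherwise there are $m-n+1$ consecutive positions at which a frame lying inside $(s,t)$ could begin. Since $\theta$ is uniform, the number $L$ of such frames has mean $(m+1)/n-1$ and equals the floor or the ceiling of this mean. Frames succeed independently, so all of them fail with probability $\E[(1-p(n))^L]=K_n(m+1)$.
\end{Proof}

To compare these two bounds, define for a bounded function $k(z)$ on $[0,\infty)$
\begin{align}
Q[k]&=\iint_{0<s<t<H}w(t-s)\,k(x(t)-x(s))\,ds\,dt,\\
\Phi(h)&=Q[(|h|-z)_+].
\end{align}
The functional $Q$ is linear and monotone. The function $\Phi$ is even, convex and nonnegative, with $\Phi(0)=0$. We write $\delta(v)=\{v\}(1-\{v\})\leq\frac14$, where $\{v\}$ is the fractional part of $v$.

\begin{Lemma}\label{lem:phi}
Let $f$ be regular. For all real $a$, $h>0$ and $v\geq0$,
\begin{align}\nonumber
\Phi(a+vh)-\Phi(a)&\leq v\big(\Phi(a)-\Phi(a-h)\big)\\
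&\quad+\big(v^2+v+\delta(v)\big)\Phi(h).\label{shifted}
\end{align}
In particular, taking $a=0$,
\begin{align}\label{scaling}
\Phi(vh)\leq\big(v^2+\delta(v)\big)\Phi(h).
\end{align}
\end{Lemma}
\begin{Proof}
As in P\'olya's criterion, $w(|t-s|)$ is a nonnegative mixture of a constant and kernels $(\tau-|t-s|)_+$. Each of the latter is the inner product of the indicators of $[s,s+\tau]$ and $[t,t+\tau]$. Hence the form
\[
\langle U,U'\rangle=\frac12\int_{\mathbb R}\iint_{[0,H]^2}\!\!w(|t-s|)U(s,\xi)U'(t,\xi)\,ds\,dt\,d\xi
\]
is positive semidefinite. For an interval $I$, the function $\chi_I(t,\xi)=\one\{x(t)-\xi\in I\}$ satisfies $\langle\chi_I,\chi_I\rangle=\Phi(|I|)$. For $a\geq h\geq0$, splitting $[0,a+h)$ at $h$ and $a$ and expanding gives
\[
\Phi(a+h)+\Phi(a-h)-2\Phi(a)=2\langle\chi_{[0,h)},\chi_{[a,a+h)}\rangle .
\]
By the Cauchy--Schwarz inequality,
\[
\Phi(a+h)+\Phi(a-h)\leq2\Phi(a)+2\Phi(h).
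\]
This inequality is symmetric in $a,h$ and even in each, so it holds for all real arguments. Thus the second differences of $j\mapsto\Phi(a+jh)$ are at most $2\Phi(h)$. Summing twice proves (\ref{shifted}) for integer $v$. Convexity of $\Phi$ extends it to all $v\geq0$, because the linear interpolation of the integer squares is $v^2+\delta(v)$.
\end{Proof}

It remains to choose the period. The rule suggested by \cite{luby} would maximize $p(m)/m$. Our proof needs a slight preference for frames with low success probability. Put
\[
\eta(z)=z\left(\tfrac23-z\right)_+,\qquad \varphi(z)=\min\{z,1\}-\tfrac13\eta(z).
\]
On $[0,\frac23]$ we have $\varphi(z)=z(7+3z)/9$, and $\varphi$ is an increasing bijection of $[0,1]$. Define the \textit{length} of the program by
\begin{align}\label{ell}
\ell=\min_{m:\,p(m)>0}\ \frac{m}{\varphi^{-1}(p(m))}.
\end{align}
The $m$th term is at least $m$, so the minimum is attained and $\ell\geq1$. By construction,
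\begin{align}\label{envelope}
p(m)\leq\varphi(m/\ell)\leq m/\ell\quad\mbox{for all }m .
\end{align}
Our main result is the following.

\begin{Theorem}\label{thm:main}
For any program of Section \ref{sec:model}, let $n$ attain the minimum in (\ref{ell}). The periodic policy with period $n$ satisfies $J\leq3J^*$ for every exogenous trace, every horizon and every regular penalty. In particular, it is $3$-competitive for average AoI.
\end{Theorem}
\begin{Proof}
In this proof we replace $x$ by $x/\ell$ in $Q$ and $\Phi$, which does not affect Lemma \ref{lem:phi}. Let $d=n/\ell\in(0,1]$, so that $p(n)=\varphi(d)$. Set
\[
r=\varphi(d)/d\in[\tfrac79,1],\quad\varepsilon=1-d,\quad K(z)=K_n(\ell z).
\]
Lemma \ref{lem:window}, together with (\ref{pairs}), (\ref{sandwich}) and (\ref{envelope}), gives
\[
J\leq Q[K],\qquad J^*\geq Q[1-\varphi]=\Phi(1)+\tfrac13Q[\eta].
\]
It therefore suffices to show that
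\begin{align}\label{goal}
Q[K]\leq3\Phi(1)+Q[\eta].
\end{align}

Let $V/d$ be geometric on $\{1,2,\dots\}$ with parameter $rd$. Then $r\E[V]=1$ and $r\E[V^2]=2/r-d$. We have
\[
K(z)=r\E[(d+V-z)_+]-r(d-z)_+,
\]
since both sides agree at the multiples of $d$ and are linear between them. Hence
\[
Q[K]=r\,\E[\Phi(d+V)-\Phi(d)].
\]
If $\Phi(1)=0$, then $\Phi\equiv0$ by (\ref{scaling}) and (\ref{goal}) holds. Otherwise we scale $w$ so that $\Phi(1)=1$. Applying (\ref{scaling}) with $h=1$, and then (\ref{shifted}) with $a=d$ and $h=1$, we get two bounds:
\begin{align}
Q[K]&\leq\tfrac2r+d+rd^2+r\E[\delta(d+V)]-r\Phi(d),\label{b1}\\
Q[K]&\leq\tfrac2r+\varepsilon+r\E[\delta(V)]+\Phi(d)-\Phi(\varepsilon).\label{b2}
\end{align}

\textit{Case $d\leq\frac23$.} Average (\ref{b1}) and (\ref{b2}) with weights $\frac1{1+r}$ and $\frac r{1+r}$, which cancels $\Phi(d)$. Using $\delta\leq\frac14$ and $d^2+\varepsilon=d+\varepsilon^2$, we obtain
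\[
Q[K]\leq\frac2r+\frac r4+d+\frac{r}{1+r}\big(\varepsilon^2-\Phi(\varepsilon)\big).
\]
By (\ref{scaling}), $1\leq(\varepsilon^{-2}+\frac14)\Phi(\varepsilon)$, so $\varepsilon^2-\Phi(\varepsilon)\leq\varepsilon^2/4$. Since $r\leq1$,
\[
Q[K]\leq\frac2r+\frac r4+d+\frac{(1-d)^2}{8},\qquad r=\frac{7+3d}{9}.
\]
The right side is convex in $d$. At $d=0$ it equals $\frac{18}7+\frac7{36}+\frac18<3$, and at $d=\frac23$ it equals $\frac{211}{72}<3$. This proves (\ref{goal}).

\textit{Case $d>\frac23$.} Now $r=1$. The function $\delta$ is subadditive, since it is an increasing concave function of the distance to the nearest integer and vanishes at $0$. As $\delta(d)=d\varepsilon$ and $\E[V/d]=1/d$, we get $\E[\delta(V)]\leq\varepsilon$ and $\E[\delta(d+V)]\leq d\varepsilon+\varepsilon$. For $0\leq h\leq1$ put
\[
g_h(z)=h(1-z)_+-(h-z)_+,
\]
so that $Q[g_h]=h-\Phi(h)$. The bounds (\ref{b1}) and (\ref{b2}) yield
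\[
Q[K]\leq3+Q[g_d],\qquad Q[K]\leq3+Q[g_\varepsilon]-Q[g_d].
\]
With weights $\frac13$ and $\frac23$, they give $Q[K]\leq3+Q[(2g_\varepsilon-g_d)/3]$. Direct evaluation shows that
\[
\frac{2g_\varepsilon(z)-g_d(z)}{3}=
\begin{cases}
z(\frac23-\varepsilon), & 0\leq z\leq\varepsilon,\\
\varepsilon(\frac23-z), & \varepsilon\leq z\leq d,\\
(1-z)_+(\frac23-d), & z\geq d.
\end{cases}
\]
Each line is at most $\eta(z)$, so (\ref{goal}) follows.
\end{Proof}

\begin{remark}
The period depends only on the program. For example, if sensing is followed by transmissions that succeed independently with probability $q$, we insert $p(m)=1-(1-q)^{m-1}$ in (\ref{ell}). The node then senses once and transmits $n-1$ times in every frame. A clock, acknowledgments and a perfect energy forecast together improve on this by at most a factor $3$.
\end{remark}

For later use we record a tail bound. For $z\geq n$ we have $K_n(z)\leq e^{-p(n)(z/n-2)}$, and $p(n)/n=r/\ell$. Hence
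\begin{align}\label{tail}
K_n(z)\leq e^{2-7z/(9\ell)},\qquad z\geq0,
\end{align}
the case $z<n\leq\ell$ being trivial.

\subsection{An Example That Attains the Constant}

In the \textit{$n$-stage chain}, an update is delivered once its sensing operation has been followed by $n-1$ further steps, none of which can fail. Thus $p(m)=\one\{m\geq n\}$ and $\ell=n$, and the periodic policy never discards an update. Sensing followed by transmission is the case $n=2$.

\begin{Theorem}\label{thm:chain}
For the $n$-stage chain and $f(\Delta)=\Delta$, the smallest competitive ratio of a clockless policy is $3-2/n$. The periodic policy attains it.
\end{Theorem}
\begin{Proof}
Let $R$ be the measure of the pairs $0<s<t<H$ with $m(s,t)<n$. By Lemma \ref{lem:window}, $J^*\geq R$, and the periodic policy has
\[
J\leq R+\frac1n\iint_{m(s,t)\geq n}(2n-1-m(s,t))_+\,ds\,dt .
\]
In this integral $m(s,t)=\lfloor x(t)\rfloor-\lceil x(s)\rceil$. Let $U(s,\xi)$ and $U'(t,\xi)$ indicate that $\lceil x(s)\rceil-\xi$ and $\lfloor x(t)\rfloor-n-\xi$, respectively, lie in $[0,n-1)$. The integrand equals $\int U(s,\xi)U'(t,\xi)\,d\xi$. The integral is therefore at most
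\[
2\langle U,U'\rangle\leq\langle U,U\rangle+\langle U',U'\rangle\leq2(n-1)R .
\]
The last step holds because, for $s<t$, both $\lceil x(t)\rceil-\lceil x(s)\rceil$ and $\lfloor x(t)\rfloor-\lfloor x(s)\rfloor$ are at least $m(s,t)$. Hence $J\leq(3-2/n)J^*$.

For the converse, take instantaneous operations and an integer $H$. For $0\leq i<n$, let trace $i$ have $i$ recharges at time $0$ and $n$ recharges at each of the times $1,2,\dots$. Sensing after every outage of length one gives $J^*\leq H/2$.

A clockless policy generates its sequence of operations in the same way on all $n$ traces. For $t\in(j,j+1)$ with $1\leq j<H$, we have $\Delta(t)\geq t-j$. Moreover, $\Delta(t)\geq t-j+1$ unless a delivered attempt occupies exactly the $n$ operations at time $j$. The $n(H-1)$ pairs $(i,j)$ correspond to distinct runs of $n$ operations among the first $nH-1$. Delivered attempts are disjoint, so they occupy at most $H-1$ of these runs. The mean of $J$ over the $n$ traces is thus at least
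\[
\frac H2+\Big(1-\frac1n\Big)(H-1).
\]
Letting $H\to\infty$ completes the proof.
\end{Proof}

The lower bound holds for long-run averages on periodic traces. Its competitor is causal and only needs to tell a long outage from a short one. The worst-case factor $3$ is therefore already reached by a clock alone, without any forecast.

\section{Settings That Require a Clock}

In this section we vary two assumptions of Theorem \ref{thm:main}, the regular penalty and the single program, and determine how far a constant factor extends.

\subsection{General Age Penalties}

A penalty is \textit{doubling} if, for some $\Lambda\geq1$, $f(2\Delta)\leq\Lambda f(\Delta)$ for all $\Delta$. All positive powers of AoI are doubling. The deadline penalty $\one\{\Delta>1\}$ and the penalty $e^\Delta$ are not.

\begin{Theorem}\label{thm:penalty}
Let $f$ be nonnegative and nondecreasing. If $f$ is doubling, the policy of Theorem \ref{thm:main} has a competitive ratio bounded in terms of $\Lambda$ alone, for every program. Otherwise, no clockless policy has a finite competitive ratio for the $2$-stage chain.
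\end{Theorem}
\begin{Proof}
Put $F(y)=\int_0^yf$. Let $\tau_j$ be the smaller of $H$ and $\inf\{t:x(t)\geq j\ell/2\}$, and let $G_j=\tau_{j+1}-\tau_j$. For $\tau_j<s<t<\tau_{j+1}$, Lemma \ref{lem:window} and (\ref{envelope}) give $\Pr(u(t)<s)\geq\frac12$ under any policy. Hence $J^*\geq\frac12\sum_jF(G_j)$.

Under the periodic policy, $\Pr(u(t)<\tau_{j-i})\leq K_n(i\ell/2)$ for such $t$. By (\ref{tail}), the probability that $i$ is the least index with $u(t)\geq\tau_{j-i}$ is at most $e^{3-i/3}$. If $f$ is doubling, then $F(2y)\leq2\Lambda F(y)$, and
\begin{align*}
J&\leq\sum_j\sum_{i=0}^je^{3-i/3}F(G_{j-i}+\dots+G_j)\\
&\leq\sum_{i\geq0}e^{3-i/3}(i+1)(2\Lambda)^{\lceil\log_2(i+1)\rceil}\sum_jF(G_j).
\end{align*}
Here we bounded a sum of $i+1$ lengths by $i+1$ times the largest of them. The series in $i$ converges, which proves the first claim.

Now suppose that a clockless policy is $c$-competitive for the $2$-stage chain. Use the two traces from the proof of Theorem \ref{thm:chain}, with outages of length $y$ and $H=2y$. Then $J^*\leq2F(y)$. Operations $1,2$ and operations $2,3$ cannot both form delivered attempts, so $J\geq F(2y)/2$ on one of the traces. Thus $F(2y)\leq4cF(y)$ for all $y>0$, and
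\[
2yf(2y)\leq F(4y)\leq16c^2F(y)\leq16c^2yf(y).
\]
Hence $f$ is doubling.
\end{Proof}

\subsection{Multiple Programs}

Suppose that several programs share the node, with separate memories and independent outcomes. Each recharge serves one of them. Program $i$ has length $\ell_i$ and weight $\omega_i>0$, and the cost is $\sum_i\omega_i\E\int_0^H\Delta_i(t)\,dt$. Put $\rho_i=\omega_i/\ell_i$ and
\[
\Gamma=\min\big\{N,\ \min\{g\in\mathbb Z_{>0}:g^{2g}\geq\kappa\}\big\}.
\]
For $\kappa\geq16$, we have $\Gamma=\Theta(\min\{N,\log\kappa/\log\log\kappa\})$.

\begin{Theorem}\label{thm:multi}
Every system of at most $N$ programs with $\max_i\rho_i/\min_i\rho_i\leq\kappa$ has an $O(\Gamma)$-competitive clockless policy. For some such system, every clockless policy has ratio $\Omega(\Gamma)$. The implied constants are absolute.
\end{Theorem}
\begin{Proof}
\textit{The policy.} Split the programs into at most $\Gamma$ groups, in each of which the $\rho_i$ differ by at most a factor $\Gamma^2$. For one group, let $S=\sum\ell_i$ and $Z=\sum\sqrt{\omega_i\ell_i}$. Give each recharge independently to program $i$ of this group with probability $\nu_i=\sqrt{\omega_i\ell_i}/(\Gamma Z)$, and idle with any probability left over after all groups. Within a group this is the square-root rule of AoI scheduling \cite{kadota}. Each program runs its periodic policy on its own recharges.

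Let $P_i=\ell_i/\nu_i=\Gamma Z/\sqrt{\rho_i}$. Since $Z=\sum\ell_j\sqrt{\rho_j}$, we have $P_i\geq S$. Also $\sum\omega_iP_i=\Gamma Z^2$.

Program $i$ receives a binomial number $M$ of the $m$ operations inside $(s,t)$. We use Lemma \ref{lem:window}, (\ref{tail}), and $e^{-7/(9\ell_i)}\leq1-1/(2\ell_i)$, which holds because $\ell_i\geq1$. They give
\[
\Pr(u_i(t)<s)\leq e^2\,\E\big[(1-\tfrac1{2\ell_i})^{M+1}\big]\leq e^{2-(m+1)/(2P_i)} .
\]
By (\ref{scaling}), $\Phi(h)\leq(h^2/S^2+\frac14)\Phi(S)$. Therefore
\begin{align*}
Q[e^{-z/(2P_i)}]&=\frac1{4P_i^2}\int_0^\infty e^{-h/(2P_i)}\Phi(h)\,dh\\
&\leq\Big(\frac{4P_i}{S^2}+\frac1{8P_i}\Big)\Phi(S)\leq\frac{5P_i\Phi(S)}{S^2}.
\end{align*}
The group thus costs at most $5e^2\Gamma Z^2\Phi(S)/S^2$.

\textit{The clairvoyant cost of a group.} For real $\xi$, the times $t\in[0,H]$ with $x(t)-\xi\in[0,S)$ form an interval of some length $G_\xi$, and $\int G_\xi^2\,d\xi=2\Phi(S)$. At most $S$ operations lie in its interior. Let program $i$ receive $M_i$ of them, and let $D_i$ of its attempts be opened and delivered within them.

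Given that the $(j-1)$th of these deliveries has occurred, the $j$th occurs within $\ell_i/2$ further operations of program $i$ with probability at most $\frac12$, by (\ref{envelope}). For $j=1$ we count from the start of the interval. Consequently
\begin{align*}
\E[M_i]&\geq\frac{\ell_i}2\sum_{j\geq1}\Big(\Pr(D_i\geq j)-\frac12\Pr(D_i\geq j-1)\Big)\\
&=\frac{\ell_i}4(\E[D_i]-1),
\end{align*}
and so $\sum\ell_i(1+\E[D_i])\leq6S$.

The $D_i$ time stamps cut the interval into $D_i+1$ pieces. On each piece, $\Delta_i$ is at least the time since the piece began. The area under $\Delta_i$ is thus at least $G_\xi^2/(2(D_i+1))$. By the Jensen and Cauchy--Schwarz inequalities, the group's cost on the interval is at least
\[
\frac{G_\xi^2}2\sum\frac{\omega_i}{1+\E[D_i]}\geq\frac{G_\xi^2Z^2}{12S}.
\]
Integrating over $\xi$ counts each instant with weight $S$. The group therefore costs at least $Z^2\Phi(S)/(6S^2)$. Summing over groups gives $J\leq30e^2\Gamma J^*$.

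\textit{A hard system.} Every ratio is at least $1$, so we may assume $g=\lfloor(\Gamma-1)/4\rfloor\geq2$. Take $g$ chains, with lengths $n_j=(8g)^j$ and weights $\omega_j=4^j/n_j$. The $\rho_j$ differ by at most $(4g)^{2(g-1)}\leq(\Gamma-1)^{2(\Gamma-1)}<\kappa$.

Fix a clockless policy. Some program $j$ receives in expectation at most a fraction $1/g$ of the first $gn_g$ recharges. As $n_j$ divides $n_g$, there is a run of $L=gn_j$ consecutive recharges of which it receives at most $n_j$ in expectation. Take instantaneous operations. Place all earlier recharges at time $0$, this run at times $1,\dots,L$, and the rest after $H=L+1$. In expectation, program $j$ opens and delivers at most one attempt in the run. The area bound above gives
\[
J\geq\omega_jH^2/4\geq g\,4^jH/4 .
\]

A competitor ignores all programs $i>j$. Their total weight is at most $\omega_j/g$, so they cost at most $\omega_jH^2/(2g)\leq4^jH$. It serves each program $i\leq j$ at the odd multiples of $2^{j-i}$ and never discards, which keeps $\Delta_i\leq2^{j-i+2}n_i$. These programs cost at most $H\sum_{i\leq j}4^i2^{j-i+2}\leq8\cdot4^jH$. Hence $J/J^*\geq g/36$.
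\end{Proof}

\section{Stopping Rules Under Random Operation Times}

In this section we return to the model of \cite{ozel}. Sensing takes a time $C$, transmission takes a time $T$, and each is followed by an exponential outage $I$ of rate $\lambda$. All durations are independent and have finite variance. Transmissions always succeed and are followed by sensing. After each sensing operation and its outage, a causal policy either transmits or senses again, using all past durations. When $C$ and $T$ have different laws, the trace is not exogenous.

Write $A=C+I$ and $B=T+I$ for the lengths of a sensing cycle and a transmission cycle, and let
\begin{gather*}
a=\E[A],\quad b=\E[B],\quad\mu=\E[T],\\
v=\Var(A)/a,\quad c=\Var(B)-bv .
\end{gather*}
The first cycle starts at time $0$, and $H_n$ is the end of the $n$th transmission cycle. We consider policies with $\E[H_n]<\infty$ for all $n$. As in \cite{sun}, the average AoI is the upper limit of the ratios
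\[
\bar\Delta_n=\E\Big[\int_0^{H_n}\Delta(t)\,dt\Big]\Big/\E[H_n].
\]

A \textit{counting rule} transmits the $\tilde n$th sample after the previous transmission, where the counts $\tilde n\geq1$ are i.i.d.\ and independent of all durations. Let $Y$ be the time between deliveries and $y=\E[Y]=b+a\E[\tilde n]$. The renewal formula of \cite{ozel} gives the average AoI as $\E[Y^2]/(2y)+a+\mu$. Since $\Var(Y)=\Var(B)+\E[\tilde n]\Var(A)+a^2\Var(\tilde n)$, this equals
\begin{align}\label{count}
a+\mu+\frac v2+\frac y2+\frac{c+a^2\Var(\tilde n)}{2y}.
\end{align}
Every $y\geq a+b$ can be obtained with $\tilde n$ supported on two consecutive integers, and then $\Var(\tilde n)\leq\frac14$.

\begin{Theorem}\label{thm:golden}
In this model, some counting rule has average AoI at most $\gamma=(1+\sqrt5)/2$ times that of every causal policy. No smaller constant holds for all $\lambda$ and all laws of $C$ and $T$.
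\end{Theorem}
\begin{Proof}
Fix a causal policy and write $\E[H_n]=ny$. By Wald's identity, $y=b+ka$, where $nk\geq n$ is the expected number of sensing cycles before $H_n$. Let $t_i$ be the time stamp of the $i$th delivered update. The square of the last sensing cycle is at most the sum of the squares of all of them. Hence $\E[H_n-t_n]\leq b+\sqrt{nk\E[A^2]}$, and $\E[t_n]=(1-o(1))ny$ uniformly in $y$. We bound the measure of the pairs with $u(t)<s<t<H_n$ in two ways.

First, count the pairs that lie in one cycle. Their expected measure is $n(\E[B^2]+k\E[A^2])/2$. For $s$ in a cycle that ends by $t_n$, also count the times $t$ in the next sensing cycle and in the first transmission after that sensing cycle. A cycle ends by $t_n$ exactly when fewer than $n$ transmissions precede the next sensing cycle, which is known when the latter starts. These pairs therefore contribute $(a+\mu)\E[t_n]$. Thus $\bar\Delta_n\geq(1-o(1))L_1$, where
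\begin{align*}
L_1&=a+\mu+\frac{\E[B^2]+k\E[A^2]}{2y}\\
&=a+\mu+\frac v2+\frac{c+b^2+(y-b)a}{2y}.
\end{align*}

Second, let $X_0,\dots,X_n$ be the lengths of the pieces into which $t_1,\dots,t_n$ cut $[0,H_n]$. Let $T_i$ be the $i$th transmission time. Pairs within one piece contribute $\sum X_i^2/2$. Since $X_i\geq T_i$ for $i\geq1$,
\[
\sum_{i=0}^nX_i^2\geq\sum_{i=1}^nT_i^2+\frac{(H_n-\sum_{i=1}^nT_i)^2}{n+1}.
\]
Pairs with $s$ in the piece ending at $t_i$ and $t$ in the $i$th transmission contribute a further $\mu\E[t_n]$ in expectation. Hence $\bar\Delta_n$ is at least $1-o(1)$ times
\[
\mu+\frac{\E[T^2]+(y-\mu)^2}{2y}\geq\frac y2+\frac{\Var(T)}{2y}=:L_2 .
\]

Suppose that $y\geq\gamma(a+b)$, and use (\ref{count}) with $y/\gamma$ in place of $y$. We have $\gamma=1+1/\gamma$, $c\leq\Var(T)+b^2$ and $\gamma a^2/4\leq(y-b)a$. These imply
\[
\gamma\,(c+a^2/4)\leq c+b^2+(y-b)a+\Var(T)/\gamma .
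\]
The counting rule therefore has average AoI at most $L_1+L_2/\gamma\leq\gamma\max\{L_1,L_2\}$.

Suppose instead that $y<\gamma(a+b)$. The rule $\tilde n=1$ has average AoI
\[
a+\mu+\frac{ab}{a+b}+\frac{\E[A^2]+\E[B^2]}{2(a+b)}.
\]
Since $b=\mu+1/\lambda\leq a+\mu$, we have $ab/(a+b)\leq(a+\mu)/2$. As $k\geq1$ and $\gamma>\frac32$, the display is at most $\gamma L_1$.

Among the rules supported on two consecutive integers, (\ref{count}) is continuous in $y$ and tends to infinity with $y$, so a best one exists. Its average AoI is at most $(1+o(1))\gamma\bar\Delta_n$. Letting $n\to\infty$ proves the first claim.

For sharpness, let $\epsilon\to0$ and $\lambda=\epsilon^{-2}$. Let $C=\gamma$ with probability $\epsilon$ and $T=1/\epsilon$ with probability $\epsilon^2$, both being $0$ otherwise. Then $v\to\gamma$ and $c\to1$. By (\ref{count}), every counting rule has average AoI at least $v/2+\sqrt c\to(\gamma+2)/2$.

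Now consider the renewal rule that senses until it sees a cycle with $A\geq\gamma$, senses once more, and transmits. Here $Y-\gamma-T\to0$ in $L^2$, so $\E[Y]\to\gamma$ and $\E[Y^2]\to\gamma^2+1=\gamma+2$. Its average AoI is $\E[Y^2]/(2\E[Y])+a+\mu\to(\gamma+2)/(2\gamma)$. The ratio of the two limits is $\gamma$.
\end{Proof}

\begin{remark}
The counting rules used above are the hybrid rules of \cite{ozel} with the age threshold removed. Theorem \ref{thm:golden} thus shows that the best hybrid rule is within a factor $\gamma$ of every causal policy, including policies that are not renewal policies.
\end{remark}

\section{Conclusions}

We determined the worst-case value of a clock for the average AoI of a node without energy storage. For one known program with no memory across attempts, on an arbitrary exogenous trace, it is a factor of exactly $3$, and a recharge counter achieves this bound. In the two-stage stochastic model of \cite{ozel}, the sharp factor for counting rules is the golden ratio. No constant bound holds for penalties that are not doubling, or for many programs with widely spread priorities. We did not determine the best competitive ratio of causal policies that do have a clock, and our bounds do not cover competitors that can store energy.

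\end{document}
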